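\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Balanced LEASGD: Trusted-Server Accuracy\\ When Every Message Is Read}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning systems pay for differential privacy with accuracy. We study this cost for LEASGD, the leader-follower elastic averaging algorithm of Cheng et al. In their strongly convex analysis, the cost does not decrease with the number $m$ of workers. Later analyses make it of order $1/m$ against an attacker who reads all messages. We prove that it is of order $1/m^2$ if the attacker reads all messages but sees only pseudonyms, renewed whenever leaders and followers are recategorized. In the long run the error is that of a trusted server using the Gaussian mechanism, including the constant. A coalition of $q\le m/4$ workers increases it only by the factor $m/(m-q)$. The workers add independent noise, and the privacy bound holds for arbitrary losses. The gain requires the elastic weight at which two partners land on the same point before their gradient steps. For weights bounded away from this one, and already in logarithmic dimension, the cost is at least of order $1/(m\log m)$.
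\end{abstract}

\section{Introduction}

Decentralized training replaces the parameter server by exchanges between workers \cite{lian}. The exchanged models carry information about the training data, so each worker clips its gradients and adds noise \cite{abadi}. The question is how much accuracy this costs.

Cheng et al.\ \cite{cheng} proposed LEASGD, in which workers are ranked by loss into leaders and followers, paired at random, and pulled together by the elastic force of \cite{zhang}. Their main result \cite[Proposition~1]{cheng} bounds the mean squared distance $d_t$ between the workers and the optimum of a $\mu$-strongly convex, $L$-smooth loss. With step size $\eta$ and Gaussian noise of variance $s^2$ in each of $n$ coordinates, privacy adds $\eta^2ns^2/\gamma$ to the limit of the bound, where $\gamma=2\eta\mu L/(\mu+L)$. (The factor $n$ is not displayed in \cite{cheng}.)

Suppose that gradients have sensitivity $\Delta$, and that a run of $T$ rounds must be as private as one Gaussian mechanism with sensitivity-to-noise ratio $\nu$. Composition requires $s^2=T\Delta^2/\nu^2$ \cite{gdp}, and the initial error decays only if $\gamma T\gtrsim1$. The privacy term in \cite{cheng} is then at least of order $n\Delta^2/(\mu^2\nu^2)$. Later analyses of decentralized SGD \cite{koloskova,vogels,versini,takezawa} divide the noise term by the number $m$ of workers. A trusted server would divide it by $m^2$.

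Several lines of work address the remaining factor $m$. One assumes that the attacker sees only a few messages. Cyffers et al.\ \cite{muffliato} reach the trusted-server order up to logarithms, for a privacy loss averaged over workers and with several gossip steps per gradient. Bellet et al.\ \cite{bellet} give a matrix-factorization accountant for such views. Koskela and Kulkarni \cite{koskela} obtain the trusted-server scaling for one observer under a spectral condition, and note that their calibration need not cover gradients evaluated at unobserved models. A second approach adds pairwise cancelling noise generated from shared secrets \cite{decor}. A third relies on anonymity \cite{erlingsson,clones,liew}, and reaches the trusted-server order for server-based SGD \cite{girgis}. Those shuffling theorems need a fresh hidden permutation of the clients in every round. They do not apply to LEASGD, where a message contains its sender's history and can be linked to earlier messages by its content.

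Cheng et al.\ suggest, without proof, that random pairing makes the source of a message harder to trace. We prove a precise form of this suggestion. Our attacker sees every model, ranking and pairing, indexed by pseudonyms, and colludes with $q\le m/4$ workers. We show that, at a fixed total privacy budget,
\[
\limsup_{T\to\infty}d_T\le\frac{n\Delta^2}{\mu^2\,m(m-q)\,\nu^2},
\]
with an explicit bound for every $T$ (Theorem~\ref{thm:main}). This improves the bound of \cite{cheng} by a factor of order $m^2$. It improves the best bound we know for this update and this attacker by the factor $m-q$. We also show that the constant is exact, and that anonymity alone is not enough: the gain is lost when the elastic weight is moved away from one particular value.

At that value, two partners have the same model just before their noisy gradient steps, so the attacker cannot tell which of them continues along which path. This resembles the mix zones used in location privacy \cite{mixzones}. Our proof exchanges the identities of two workers between two of their meetings. The exchange leaves the transcript unchanged and barely changes its likelihood, which lets us spread one worker's influence evenly over all honest workers.

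\section{Balanced Leader-Follower Elastic Averaging and Its Privacy Model}

\subsection{Problem Setting}

There are $m=2r$ workers. Worker $i$ holds data $S_i$ and a model $w^i_t\in\R^n$, with $w^i_0=0$. In round $t=0,\dots,T-1$ it computes a clipped stochastic gradient
\[
\bar g^i_t=G(w^i_t,S_i,\omega^i_t),\qquad \|G\|\le C .
\]
Here $G$ is measurable and the sampling seeds $\omega^i_t$ are independent. Two inputs are \emph{adjacent} if they differ only in the data of one worker $j$, and
\[
\|G(w,S_j,\omega)-G(w,S'_j,\omega)\|\le\Delta\quad\text{for all }w,\omega ,
\]
where $0<\Delta\le 2C$. Taking $\Delta=2C$ protects a worker's entire dataset. If $G$ averages $N$ clipped per-record gradients, then $\Delta=2C/N$ protects one record.

The privacy analysis needs nothing more. For convergence we use $\ell_2$-regularized losses, as in \cite{cheng}.

\begin{assumption}\label{as:loss}
Each $f_i(w)=l_i(w)+\frac\mu2\|w\|^2$ is $L$-smooth, where $\mu>0$ and $l_i$ is convex. Moreover, $\E_\omega G(w,S_i,\omega)=\nabla l_i(w)$.
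\end{assumption}

The last condition holds when the per-record losses are $C$-Lipschitz. The private analysis in \cite{cheng} also treats the clipped gradient as unbiased. Let $\kappa=L/\mu$, let $w^*$ minimize $f=\frac1m\sum_if_i$, and put
\[
d_t=\frac1m\sum_{i=1}^m\E\|w^i_t-w^*\|^2 .
\]

\subsection{Pseudonymous Leader-Follower Topology}

A fixed set of $q$ workers colludes with the attacker. The other $h=m-q$ workers are \emph{honest} and form the set $H$. Rounds are grouped into \emph{epochs} of $k\ge1$ rounds, where $k$ is the categorization interval. Round $t$ proceeds as follows.
\begin{enumerate}
\item If an epoch begins, the honest workers receive fresh pseudonyms through a secret uniform permutation $\psi_t$ of $H$. Otherwise $\psi_t=\psi_{t-1}$. Colluders keep their names.
\item All current models are revealed under their pseudonyms.
\item If an epoch begins, the workers are divided into $r$ leaders and $r$ followers. The rule may be any randomized function of what has been revealed, such as ranking the models by their loss on public validation data.
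\item Leaders and followers are matched uniformly at random. The pools and the matching are revealed under the pseudonyms.
\item Each worker $i$, with partner $i'$, draws an independent $Z^i_t\sim\mathcal N(0,I_n)$ and sets
\begin{equation}\label{eq:update}
w^i_{t+1}=w^i_t+\alpha_t(w^{i'}_t-w^i_t)-\eta_t\big(\mu w^i_t+\bar g^i_t+sZ^i_t\big).
\end{equation}
\end{enumerate}
Steps 1 and 2 are also carried out at time $T$. The step sizes $\eta_t>0$ and the weights $\alpha_t$ are fixed in advance. Rule \eqref{eq:update} is the private rule of \cite{cheng} with one leader per follower, with $\alpha=\eta\rho$ and $s=C\sigma_2$ in their notation, and with the data-independent regularizer left unclipped.

We call the elastic weight \emph{balanced} if $\alpha_t=(1-\eta_t\mu)/2$. In that case
\begin{equation}\label{eq:balanced}
w^i_{t+1}=b^i_t-\eta_t(\bar g^i_t+sZ^i_t),\qquad b^i_t=\alpha_t(w^i_t+w^{i'}_t),
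\end{equation}
so two partners share the same \emph{base point} $b^i_t=b^{i'}_t$.

\subsection{Privacy-preserving Scheme}

The \emph{transcript} consists of everything revealed in steps 2--4. The attacker's \emph{view} is the transcript together with the colluders' data and coins. For privacy, the colluders need not follow \eqref{eq:update}: their models may be arbitrary functions of the earlier view. Only the pseudonym assignment, and the honest workers' data and coins, are withheld.

Let $\Phi$ be the standard normal distribution function. A Gaussian mechanism with sensitivity-to-noise ratio $\nu$ is $(\epsilon,\delta_\nu(\epsilon))$-differentially private (DP), where the best possible value is \cite{gdp}
\[
\delta_\nu(\epsilon)=\sup_{0<x<1}\big[\Phi(\Phi^{-1}(x)+\nu)-e^\epsilon x\big].
\]
We say that the view is \emph{$\nu$-private with slack $\delta$} if, for every $\epsilon\ge0$, it is
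\[
\big(\epsilon,\ \delta_\nu(\epsilon)+(1+e^\epsilon)\delta\big)\text{-DP}
\]
for adjacent inputs that differ at an honest worker. For $\epsilon<1$, the classical calibration $\nu=\epsilon/\sqrt{2\ln(1.25/\delta)}$ gives $\delta_\nu(\epsilon)\le\delta$ \cite[Theorem~A.1]{dworkroth}. The whole run is then $(\epsilon,5\delta)$-DP.

\section{Analysis}

The propositions of this section are proved in the supplementary material.

\medskip\noindent{\bf Convergence rate analysis.}
We first bound $d_t$ at a given noise level. This step follows the standard decomposition into mean and disagreement \cite{koloskova}. We give it in full because we need the last iterate, pools that depend on the models, and the exact leading constant.

\begin{proposition}[Convergence rate of $d_t$]\label{prop:conv}
Suppose that Assumption~\ref{as:loss} holds and that all workers follow the balanced rule. Let $\sigma^2=C^2+ns^2$. For a constant step size $\eta\le1/(8L)$,
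\[
d_t\le\big(1-\tfrac74\eta\mu\big)^td_0+\frac{4\eta\sigma^2}{7\mu m}+78\kappa\eta^2\sigma^2 .
\]
For $\eta_t=1/(\mu(t+8\kappa))$,
\[
d_T\le(1+\chi')\frac{\sigma^2}{\mu^2mT}+\frac{90\kappa^2C^2}{\mu^2T^2},
\qquad \chi'=\frac{160\kappa m\ln(1+T)}{T}.
\]
\end{proposition}

\noindent{\bf Privacy analysis.}
The main step is to show that composition overestimates the required noise variance by a factor $h$. Fix $0<\delta\le e^{-2}$ and put
\[
\Lambda=\ln(1/\delta),\qquad J=\lceil4\ln(36m)\rceil,\qquad
\ell=2mk(J+1)\lceil2\ln(T/\delta)\rceil .
\]

\begin{proposition}[Privacy of the full transcript]\label{prop:priv}
Let $G$ be any measurable map with $\|G\|\le C$, let $\mu\ge0$, and let the step sizes be arbitrary. Suppose that the elastic weight is balanced, $q\le m/4$, and $s^2\ge100\Lambda\ell C^2$. Then, for every categorization rule, the view is $\nu$-private with slack $\delta$, where
\begin{equation}\label{eq:nu}
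\nu=\frac\Delta s\left(\sqrt{\frac Th}+9\sqrt{\Lambda\ell}+270\,\Lambda^{3/2}\sqrt{T\ell}\;\frac Cs\right).
\end{equation}
If the pools are drawn uniformly at random, the same holds for every $q<m$.
\end{proposition}

The first term in \eqref{eq:nu} is the privacy parameter of revealing only the \emph{sum} of the honest noisy gradients in each round. At a fixed budget, $s$ grows like $\sqrt T$ and the other two terms vanish. No convexity or smoothness is assumed, so the proposition also covers neural networks.

\medskip\noindent{\bf Privacy trade-off analysis.}
The two propositions give our main result.

\begin{theorem}[Convergence at a fixed privacy budget]\label{thm:main}
Let Assumption~\ref{as:loss} hold, and let $\nu>0$, $T\ge1$ and $q\le m/4$. Run balanced LEASGD with any categorization rule, with $\eta_t=1/(\mu(t+8\kappa))$, and with
\[
s=(1+\chi)\frac\Delta\nu\sqrt{\frac Th},\qquad
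\chi=\sqrt{\frac{h\Lambda\ell}T}\left(9+270\Lambda\sqrt h\;\frac{\nu C}\Delta\right).
\]
Then the view is $\nu$-private with slack $\delta$. If the colluders also follow the update rule, then
\begin{equation}\label{eq:main}
d_T\le(1+\chi')\left[(1+\chi)^2\frac{n\Delta^2}{\mu^2\,m(m-q)\,\nu^2}+\frac{C^2}{\mu^2mT}\right]+\frac{90\kappa^2C^2}{\mu^2T^2}.
\end{equation}
\end{theorem}

\begin{proof}
We have $s\ge\chi(\Delta/\nu)\sqrt{T/h}\ge270\Lambda^{3/2}\sqrt{h\ell}\,C$, so Proposition~\ref{prop:priv} applies. Also $C/s\le(\nu C/\Delta)\sqrt{h/T}$. Hence the right side of \eqref{eq:nu} is at most $(\Delta/s)\sqrt{T/h}\,(1+\chi)=\nu$. Substituting $s$ into Proposition~\ref{prop:conv} gives \eqref{eq:main}.
\end{proof}

For $\Delta=2C$ and $\nu\le1$, all corrections in \eqref{eq:main} are negligible once $T\gg km^3+\kappa m$, up to logarithmic factors.

The minimizer $w^*$ has sensitivity at most $\Delta/(\mu m)$. A trusted server that releases it by the Gaussian mechanism with this calibration has error $n\Delta^2/(\mu^2m^2\nu^2)$, which is the limit of \eqref{eq:main} for $q=0$. No algorithm improves the order $n/m^2$. Indeed, linear losses reduce the problem to mean estimation, and for $\delta=o(1/m)$ every $(\epsilon,\delta)$-DP estimate of the mean of $m$ unit vectors in $\R^n$ has worst-case squared error $\Omega(\min\{1,n/(\epsilon m)^2\})$ \cite[Lemma~5.1]{bst}.

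\medskip\noindent{\bf Tightness analysis.}
In the \emph{linear instance}, all workers follow \eqref{eq:update} and have the constant gradient $\bar g^i_t=-\frac\Delta2e_1$. In the adjacent input, one honest worker has the gradient $+\frac\Delta2e_1$.

\begin{proposition}[Exact constant and necessity of balance]\label{prop:lower}
Consider the linear instance with $\mu>0$, any $k$ and any categorization rule.
\begin{enumerate}
\item[(a)] For all step sizes and elastic weights, the view determines a Gaussian statistic whose means under the two inputs are $(\Delta/s)\sqrt{T/h}$ standard deviations apart. Moreover,
\[
d_T\ge\frac{AB}{A+B},\qquad A=\frac{\Delta^2}{4\mu^2},\quad B=\frac{ns^2}{\mu^2mT}.
\]
\item[(b)] Let $q=0$, let $\eta_t$ be nonincreasing, and suppose that $|1-\eta_t\mu-2\alpha_t|\ge\varrho$ for all $t$, where $0<\varrho\le1$. If $n\ge1+10\varrho^{-2}\ln(20Tm^4)$ and the view is $(1,\frac1{10})$-DP, then
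\[
s^2\ge\frac{T\Delta^2}{2\ln(20m)}
\qquad\text{and}\qquad
d_T\ge\frac{\Delta^2}{8\mu^2}\min\Big\{1,\frac{2n}{m\ln(20m)}\Big\}.
\]
\end{enumerate}
\end{proposition}

By (a), the first term of \eqref{eq:nu} is exact. So is the leading constant in \eqref{eq:main} when $B\ll A$, that is, when the final error is small compared with the initial one. By (b), an unbalanced weight loses a factor of order $m$, up to logarithms, at a constant privacy level. This happens even if pseudonyms are renewed in every round.

\section{Comparison and Limitations}

{\bf Private setting comparison.}
Table~\ref{tab:comparison} lists the privacy term of the error at a fixed total budget. The guarantees in the first two rows also hold when names are visible. In that case the attacker recovers each noisy gradient from \eqref{eq:update}, so composition is exact on the linear instance. Some restriction on the attacker is therefore necessary to improve the second row.

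\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Analysis & Attacker sees & Privacy term\\
\midrule
Cheng et al.\ \cite{cheng}, with composition & all messages & order $1$\\
Decentralized SGD \cite{koloskova}, with composition & all messages & order $1/m$\\
Theorem~\ref{thm:main} & all messages, by pseudonym & $\dfrac{1+o(1)}{m(m-q)}$\\[2mm]
Trusted server, Gaussian mechanism & the final model & $1/m^2$\\
\bottomrule
\end{tabular}
\caption{Privacy term of the squared error, in units of $n\Delta^2/(\mu^2\nu^2)$.}
\label{tab:comparison}
\end{table}

\noindent{\bf Limitations.}
The results are theoretical, and their lower-order constants are large. We assume that the network does not reveal which pseudonyms belong to the same worker. The ranking may use the revealed models and public data, but not the workers' private losses, whose leakage is also left unaccounted for in \cite{cheng}. We treat one leader per follower. Finally, we do not know whether the horizon $km^3$ can be shortened.

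\begin{thebibliography}{99}\small
\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.
\bibitem{abadi} M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
\bibitem{cheng} H.-P. Cheng, P. Yu, H. Hu, F. Yan, S. Li, H. Li, Y. Chen. LEASGD: an efficient and privacy-preserving decentralized algorithm for distributed learning. arXiv:1811.11124, 2018.
\bibitem{zhang} S. Zhang, A. Choromanska, Y. LeCun. Deep learning with elastic averaging SGD. NeurIPS, 2015.
\bibitem{gdp} J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.
\bibitem{koloskova} A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
\bibitem{vogels} T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap (extended): the role of the topology in decentralized learning. arXiv:2301.02151, 2023.
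\bibitem{versini} L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021, 2026.
\bibitem{takezawa} Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
\bibitem{muffliato} E. Cyffers, M. Even, A. Bellet, L. Massouli\'e. Muffliato: peer-to-peer privacy amplification for decentralized optimization and averaging. NeurIPS, 2022.
\bibitem{bellet} A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Ler\'ev\'erend, F. Ta\"iani. Unified privacy guarantees for decentralized learning via matrix factorization. arXiv:2510.17480, 2025.
\bibitem{koskela} A. Koskela, T. Kulkarni. Differential privacy of decentralized learning: centralized rate conditions and nearly tight guarantees. arXiv:2505.19969.
\bibitem{decor} Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. ICML, 2024.
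\bibitem{erlingsson} \'U. Erlingsson et al. Amplification by shuffling: from local to central differential privacy via anonymity. SODA, 2019.
\bibitem{clones} V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS, 2021.
\bibitem{liew} S. P. Liew et al. Network shuffling: privacy amplification via random walks. SIGMOD, 2022.
\bibitem{girgis} A. Girgis, D. Data, S. Diggavi, P. Kairouz, A. T. Suresh. Shuffled model of differential privacy in federated learning. AISTATS, 2021.
\bibitem{mixzones} A. Beresford, F. Stajano. Location privacy in pervasive computing. IEEE Pervasive Computing, 2003.
\bibitem{dworkroth} C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Found. Trends Theor. Comput. Sci., 2014.
\bibitem{bst} R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014; arXiv:1405.7085.
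\bibitem{liggett} T. Liggett. \emph{Interacting Particle Systems}, Chapter VIII. Springer, 1985.
\bibitem{rio} E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.
\bibitem{bakry} D. Bakry, M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. Invent. Math., 1996.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

Let $\F_t$ be the full history, including names, up to and including step 4 of round $t$. For a real random variable $Y$, write $\|Y\|_p=(\E|Y|^p)^{1/p}$.

\section{Proof of Proposition~\ref{prop:conv}}

\begin{lemma}\label{lem:pair}
Fix the pools, and let $U$ be a set of workers with at least $r'$ members in each pool. Let $\Pi$ act on $\R^U$ by averaging the two coordinates of every matched pair contained in $U$. If $x\in\R^U$ has sum zero, then
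\[
\E\|\Pi x\|^2\le\Big(1-\frac{r'}{2r}\Big)\|x\|^2 .
\]
\end{lemma}

\begin{proof}
Let $U_1$ and $U_2$ be the leaders and the followers in $U$. Averaging a pair $(a,b)$ lowers $\|x\|^2$ by $(x_a-x_b)^2/2$, and each pair in $U_1\times U_2$ occurs with probability $1/r$. Since $\sum_{U_1}x_a=-\sum_{U_2}x_b$,
\[
\sum_{a\in U_1,\,b\in U_2}(x_a-x_b)^2
=|U_2|\sum_{U_1}x_a^2+|U_1|\sum_{U_2}x_b^2+2\Big(\sum_{U_1}x_a\Big)^2\ge r'\|x\|^2 .\qedhere
\]
\end{proof}

Let $\bar w_t=\frac1m\sum_iw^i_t$ and $V_t=\frac1m\sum_i\|w^i_t-\bar w_t\|^2$. Put $u_t=\E\|\bar w_t-w^*\|^2$ and $v_t=\E V_t$, so that $d_t=u_t+v_t$. Both schedules satisfy $\eta_tL\le1/8$ and $\eta_t\le\frac98\eta_{t+1}$.

\medskip\noindent{\bf Disagreement.}
Apply Lemma~\ref{lem:pair} to each coordinate, with $r'=r$, conditionally on the models and pools. We have $\E\|\bar g^i_t+sZ^i_t\|^2\le\sigma^2$, so \eqref{eq:balanced} and Minkowski's inequality give $\sqrt{v_{t+1}}\le\sqrt{v_t/2}+\eta_t\sigma$. Since $v_0=0$ and $\frac98(6/\sqrt2+1)<6$, induction yields
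\begin{equation}\label{eq:v}
v_t\le36\eta_t^2\sigma^2 .
\end{equation}

\noindent{\bf Mean.}
Fix $t$ and drop it from the notation. Let $x=\bar w-w^*$, $g=\frac1m\sum_i\nabla f_i(w^i)$ and $\mathcal E=f(\bar w)-f(w^*)$. Smoothness and strong convexity give
\[
\ip{x}{\nabla f_i(w^i)}\ge f_i(\bar w)-f_i(w^*)+\frac\mu2\|w^i-w^*\|^2-\frac L2\|w^i-\bar w\|^2 .
\]
Averaging over $i$, we get $\ip xg\ge\mathcal E+\frac\mu2\|x\|^2-\frac L2V$. Also $\|g\|^2\le2L^2V+4L\mathcal E$ and $\mathcal E\ge\frac\mu2\|x\|^2$. Therefore
\begin{align*}
\|x-\eta g\|^2&\le(1-\eta\mu)\|x\|^2-2\eta(1-2\eta L)\mathcal E+\eta L(1+2\eta L)V\\
&\le(1-2\eta\mu+2\eta^2\mu L)\|x\|^2+2\eta LV .
\end{align*}
The elastic terms cancel in the mean. Given $\F_t$, the workers' gradient errors are centered and independent, each with variance at most $\sigma^2$. With \eqref{eq:v}, this gives
\begin{equation}\label{eq:u}
u_{t+1}\le(1-2\eta_t\mu+2\eta_t^2\mu L)u_t+\frac{\eta_t^2\sigma^2}m+72L\eta_t^3\sigma^2 .
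\end{equation}
For constant $\eta$, the first factor is at most $1-\frac74\eta\mu$. Summing the geometric series and adding \eqref{eq:v} proves the first claim.

For the decreasing schedule, write $\tau=t+8\kappa$ and $a_t=(\tau-1)(\tau-2)u_t$. Multiplying \eqref{eq:u} by $\tau(\tau-1)$ gives
\[
a_{t+1}\le\Big(1+\frac{2\kappa}{\tau(\tau-2)}\Big)a_t+\frac{\sigma^2}{\mu^2}\Big(\frac1m+\frac{72\kappa}\tau\Big).
\]
The product of the growth factors after time $t$ is at most $e^{2\kappa/(\tau-1)}\le1+3\kappa/\tau$. The product of all of them is at most $e^{1/3}$. Moreover, $u_0=\|w^*\|^2\le C^2/\mu^2$ and $\sum_{t<T}1/\tau\le\ln(1+T)$. Hence
\[
T^2u_T\le a_T\le\frac{90\kappa^2C^2}{\mu^2}+\frac{\sigma^2}{\mu^2}\Big(\frac Tm+101\kappa\ln(1+T)\Big).
\]
Adding $v_T\le36\sigma^2/(\mu^2T^2)$ proves the second claim.\qed

\section{Proof of Proposition~\ref{prop:priv}}

\subsection{Interpolating between adjacent inputs}

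Let the two inputs differ at $j\in H$. Condition on all sampling seeds and on the colluders' coins. Their law does not depend on the input, so it suffices to prove the conditional guarantee. Put $\zeta=C/s$ and $\lambda=\Delta/s$. By assumption,
\begin{equation}\label{eq:small}
\Lambda\ge2,\qquad \Lambda\ell\zeta^2\le1/100 .
\end{equation}
For $\theta\in[0,1]$ and $i\in H$, define
\[
D_t(w)=\frac{G(w,S'_j,\omega^j_t)-G(w,S_j,\omega^j_t)}s,\qquad
\gamma^i_t(w)=\frac{G(w,S_i,\omega^i_t)}s+\theta\,\one_{\{i=j\}}D_t(w).
\]
Then $\|D_t\|\le\lambda$ and $\|\gamma^i_t\|\le\zeta$. We work with the process whose honest gradients are $s\gamma^i_t(w^i_t)$. The two inputs correspond to $\theta=0$ and $\theta=1$.

Let $X$ be the transcript and $\psi=(\psi_t)$ the pseudonym assignment. The pair $(X,\psi)$ determines the named models and base points, and hence
\[
y^i_t=\frac{b^i_t-w^i_{t+1}}{\eta_ts},\qquad Z^i_t=y^i_t-\gamma^i_t(w^i_t).
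\]
The colluders' models are functions of the earlier transcript. Take Lebesgue measure on the honest models at times $1,\dots,T$ and counting measure on pools, matchings and pseudonyms. With respect to this measure, $(X,\psi)$ has density
\begin{equation}\label{eq:density}
p_\theta(X,\psi)=K(X)\prod_{t<T}\prod_{i\in H}\exp\Big(-\tfrac12\|y^i_t-\gamma^i_t(w^i_t)\|^2\Big).
\end{equation}
The factor $K$ collects the normalizing constants and the probabilities of the pools, matchings and pseudonyms. It depends on neither $\psi$ nor $\theta$.

Let $\varphi$ be the indicator of an event of the transcript, and let $F(\theta)=\E_\theta\varphi$. For $i\in H$ and a set $\mathcal T$ of rounds, put
\[
M^i_{\mathcal T}=\sum_{t\in\mathcal T}\ip{D_t(w^i_t)}{Z^i_t},
\]
and write $M^i$ when $\mathcal T$ contains all rounds. The drifts are bounded, so we may differentiate \eqref{eq:density} under the integral:
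\begin{equation}\label{eq:score}
F'(\theta)=\E_\theta[\varphi M^j].
\end{equation}
We will show that $M^j$ can be replaced, with a small error, by any $M^i$, and therefore by their average. From now on we omit $\theta$.

\subsection{Two auxiliary lemmas}

Let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is concave and symmetric about $1/2$, so
\begin{equation}\label{eq:I}
I(x)\ge\sqrt{2/\pi}\,\min\{x,1-x\}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $a^i_t$ be $\F_t$-measurable vectors, let $M=\sum_{t}\sum_{i\in H}\ip{a^i_t}{Z^i_t}$, and suppose that $Q=\sum_{t,i}\|a^i_t\|^2$ is at most a constant $V$. Then, for $p\ge2$,
\[
\|M\|_p\le\sqrt{pV},\qquad \|e^{M-Q/2}\|_p\le e^{pV/2},\qquad |\E[\varphi M]|\le\sqrt V\,I(\E\varphi).
\]
\end{lemma}

\begin{proof}
Successive conditioning gives $\E e^{xM-x^2Q/2}=1$ for all real $x$. Taking $x=p$ proves the second bound. Let $Z'$ be an independent standard normal variable. The same identity shows that $M^+=M+\sqrt{V-Q}\,Z'$ has law $\mathcal N(0,V)$. Since $M$ is a conditional expectation of $M^+$, the first bound follows from Jensen's inequality. Finally, $\E[\varphi M]=\E[\varphi M^+]$. Among $[0,1]$-valued variables $\varphi$ with a given mean, this is extremal for the indicator of a tail of $M^+$, where it equals $\pm\sqrt V I(\E\varphi)$.
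\end{proof}

Two workers \emph{meet} in round $t$ if they are partners in that round and $t+1$ is a multiple of $k$.

\begin{lemma}\label{lem:meet}
Let $i\in H\setminus\{j\}$. In any fixed interval of $\ell$ rounds that starts at the beginning of an epoch, $i$ and $j$ fail to meet with probability at most $(\delta/T)^2$.
\end{lemma}

\begin{proof}
Condition on the history before some epoch, and number the epochs from there as $1,2,\dots$. We claim that $i$ and $j$ are in different pools in epoch $J+1$ with probability at least $1/4$. Given this, they meet in that epoch with probability at least $1/(4r)=1/(2m)$. The interval consists of $2m\lceil2\ln(T/\delta)\rceil$ consecutive groups of $J+1$ epochs, so the lemma follows.

For uniformly random pools the claim is immediate. Otherwise, assume $q\le m/4$. Consider the \emph{reference process}, in which all honest clipped gradients are zero during epochs $1,\dots,J$. The relative entropy between the actual and the reference process, up to the choice of the pools of epoch $J+1$, is at most $mkJ\zeta^2/2\le1/32$ by \eqref{eq:small}. By Pinsker's inequality, their total variation distance is at most $1/8$. It therefore suffices to prove the claim for the reference process, with $3/8$ in place of $1/4$.

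Run the reference process and call its honest workers \emph{tracks}. Initially track $a$ carries the name $a$. At the end of each epoch, for each pair of honest tracks matched in its last round, toss an independent fair coin and exchange their names if it shows heads. The renamed process again has the reference law. Indeed, the two new models have the same base point and independent, identically distributed noise. The new pseudonyms are uniform, and nothing else depends on honest names.

Let $\Pi_1,\dots,\Pi_J$ be the matrices of Lemma~\ref{lem:pair} for the tracks in these last rounds. Given the tracks, the name $i$ ends at a track with distribution $\pi_i=\Pi_J\cdots\Pi_1e_i$. Each pool contains at least $r-q\ge r/2$ honest tracks. Lemma~\ref{lem:pair} therefore gives
\[
h\,\E\|\pi_i-\one/h\|^2\le m(3/4)^J\le1/36 ,
\]
and the same holds for $j$. Let $g\in\{\pm1\}^H$ record the pools of the tracks in epoch $J+1$. Since $|\ip{\one/h}{g}|\le q/h\le1/3$, both $\ip{\pi_i}g$ and $\ip{\pi_j}g$ have $L^2$ norm at most $1/3+1/6=1/2$.

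We now use a discrete form of Liggett's comparison between exclusion and independent walks \cite{liggett}. Suppose that one layer of coins, with matrix $\Pi$, moves two names from distinct tracks $a,b$ to $a',b'$. For every $z\in\R^H$,
\[
\E[z_{a'}z_{b'}]\le(\Pi z)_a(\Pi z)_b .
\]
If $a$ and $b$ are not partners, this is an equality by independence. If they are, it reads $z_az_b\le(z_a+z_b)^2/4$. Apply this from the last layer to the first, conditionally on the tracks. The expected product of the pool signs of $i$ and $j$ is then at most $\E[\ip{\pi_i}g\ip{\pi_j}g]\le1/4$. So the signs differ with probability at least $3/8$.
\end{proof}

\subsection{Exchanging two identities}

Divide time into blocks $\mathcal B_a=\{a\ell,\dots,(a+1)\ell-1\}$. Call $\mathcal B_a$ \emph{inner} if $a\ge1$ and $(a+2)\ell\le T$. The set $\mathcal O$ of rounds outside the inner blocks has at most $3\ell$ elements.

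\begin{lemma}\label{lem:switch}
Let $i\in H\setminus\{j\}$ and let $\mathcal B_a$ be inner. There is a random variable $N^i_a$, determined by the history up to the end of $\mathcal B_{a+1}$ and with conditional mean zero given the history before $\mathcal B_{a-1}$, such that
\[
\|N^i_a\|_\Lambda\le44\Lambda\ell\zeta\lambda,\qquad
\big|\E[\varphi M^j_{\mathcal B_a}]-\E[\varphi(M^i_{\mathcal B_a}+N^i_a)]\big|\le6\sqrt\ell\,\lambda\,\delta/T .
\]
\end{lemma}

\begin{proof}
Let $t_1$ and $t_2$ be the first meetings of $i$ and $j$ in $\mathcal B_{a-1}$ and in $\mathcal B_{a+1}$, with the value $\infty$ if there is none. Let $\mathcal G$ be the event that both are finite. By Lemma~\ref{lem:meet}, $\Prb(\mathcal G^c)\le2(\delta/T)^2$.

\emph{The exchange.} On $\mathcal G$, define $\tilde\psi$ by exchanging the pseudonyms of $i$ and $j$ at all times $t_1<t\le t_2$, and leave $X$ unchanged. These times form whole epochs, so $\tilde\psi$ is a valid assignment. The rounds in which $i$ and $j$ are partners do not change. For each $X$, the map $\psi\mapsto\tilde\psi$ is therefore an involution of the assignments for which $\mathcal G$ holds.

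Mark quantities computed from $(X,\tilde\psi)$ with a tilde. The models and base points of $i$ and $j$ are exchanged for $t_1<t\le t_2$. By balance, $b^i_t=b^j_t$ for $t\in\{t_1,t_2\}$. It follows that
\[
(\tilde y^i_t,\tilde y^j_t)=(y^j_t,y^i_t)\quad\text{for }t_1\le t<t_2,
\]
and all other $y$'s are unchanged. Thus the same vectors $y$ occur in \eqref{eq:density}, and only their means change. The mean of $y^i_t$ increases by
\[
\beta^i_t=\begin{cases}
\gamma^j_t(w^j_t)-\gamma^i_t(w^i_t),&t=t_1,\\
\gamma^j_t(w^i_t)-\gamma^i_t(w^i_t),&t_1<t<t_2,\\
\gamma^i_t(w^j_t)-\gamma^i_t(w^i_t),&t=t_2,\\
0,&\text{otherwise.}
\end{cases}
\]
The mean of $y^j_t$ increases by $\beta^j_t$, defined with $i$ and $j$ interchanged. We use the same formulas outside $\mathcal G$, except that both vectors are zero if $t_1=\infty$ or if $t$ lies after $\mathcal B_{a+1}$. They are $\F_t$-measurable, have norm at most $2\zeta$, and vanish outside three blocks. Put
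\[
R=\exp\sum_t\sum_{x\in\{i,j\}}\Big(\ip{\beta^x_t}{Z^x_t}-\tfrac12\|\beta^x_t\|^2\Big),\qquad
\widetilde M=\sum_{t\in\mathcal B_a}\ip{D_t(w^i_t)}{Z^i_t-\beta^i_t}.
\]
On $\mathcal G$, we have $R=p_\theta(X,\tilde\psi)/p_\theta(X,\psi)$, and $\widetilde M$ is the value of $M^j_{\mathcal B_a}$ at $(X,\tilde\psi)$. Since $\varphi$ depends only on $X$, changing variables by the involution gives
\begin{equation}\label{eq:switch}
\E[\varphi M^j_{\mathcal B_a}\one_{\mathcal G}]=\E[\varphi R\widetilde M\one_{\mathcal G}].
\end{equation}

\emph{The remainder.} Define
\[
N^i_a=R\widetilde M-M^i_{\mathcal B_a}
=(R-1)M^i_{\mathcal B_a}-R\sum_{t\in\mathcal B_a}\ip{D_t(w^i_t)}{\beta^i_t}.
\]
Condition on the history before $\mathcal B_{a-1}$. Then $R$ is a probability density, and under the tilted law each $Z^i_t-\beta^i_t$ is standard normal given $\F_t$. Hence $R\widetilde M$ has conditional mean zero. So does $M^i_{\mathcal B_a}$, and therefore so does $N^i_a$.

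Apply Lemma~\ref{lem:gauss} to $R$ with $V=24\ell\zeta^2$, for which $\Lambda V\le0.24$ by \eqref{eq:small}. From $|R-1|\le|\ln R|(1+R)$ and H\"older's inequality,
\[
\|R-1\|_{2\Lambda}\le\big(2\sqrt{\Lambda V}+V/2\big)\big(1+e^{2\Lambda V}\big)\le6\sqrt{\Lambda V}.
\]
Also $\|M^i_{\mathcal B_a}\|_{2\Lambda}\le\sqrt{2\Lambda\ell}\,\lambda$ and $\|R\|_\Lambda\le2$. Therefore
\[
\|N^i_a\|_\Lambda\le\big(6\sqrt{48}\,\Lambda+4\big)\ell\zeta\lambda\le44\Lambda\ell\zeta\lambda .
\]

Finally, $\|M^j_{\mathcal B_a}\|_2\le\sqrt\ell\,\lambda$ and
\[
\|R\widetilde M\|_2\le\|R\|_4\|\widetilde M\|_4\le e^{2V}\big(2\sqrt\ell\,\lambda+2\ell\zeta\lambda\big)\le3\sqrt\ell\,\lambda .
\]
By the Cauchy--Schwarz inequality, removing both indicators from \eqref{eq:switch} costs at most $4\sqrt\ell\,\lambda\,\Prb(\mathcal G^c)^{1/2}\le6\sqrt\ell\,\lambda\,\delta/T$.
\end{proof}

\subsection{Averaging over the honest workers}

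Put $Y^j=0$, and for $i\in H\setminus\{j\}$ put
\[
Y^i=M^j_{\mathcal O}-M^i_{\mathcal O}+\sum_{a:\ \mathcal B_a\text{ inner}}N^i_a .
\]
There are at most $T/\ell$ inner blocks, and $\ell\ge36$. By \eqref{eq:score} and Lemma~\ref{lem:switch},
\begin{equation}\label{eq:each}
\big|F'-\E[\varphi(M^i+Y^i)]\big|\le\lambda\delta\qquad\text{for every }i\in H .
\end{equation}

Martingale differences $\xi_a$ satisfy $\|\sum_a\xi_a\|_p^2\le(p-1)\sum_a\|\xi_a\|_p^2$ for $p\ge2$ \cite{rio}. For fixed $i$, the variables $N^i_a$ with $a$ in one residue class modulo $3$ are martingale differences. We sum over the three classes, and apply Lemma~\ref{lem:gauss} to $M^j_{\mathcal O}-M^i_{\mathcal O}$. This gives $\E Y^i=0$ and
\[
\|Y^i\|_\Lambda\le\sqrt{6\Lambda\ell}\,\lambda+\sqrt{3\Lambda T/\ell}\cdot44\Lambda\ell\zeta\lambda
\le\lambda\big(\sqrt{6\Lambda\ell}+77\Lambda^{3/2}\sqrt{T\ell}\,\zeta\big)=:\Gamma .
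\]
Suppose that $\underline F=\min\{F,1-F\}\ge\delta$. H\"older's inequality, applied to $\varphi$ or to $1-\varphi$, gives
\[
|\E[\varphi Y^i]|\le\Gamma\,\underline F^{\,1-1/\Lambda}\le e\,\Gamma\,\underline F .
\]
The average $\frac1h\sum_{i\in H}M^i$ satisfies Lemma~\ref{lem:gauss} with $V=T\lambda^2/h$. This is where the factor $h$ is gained. Averaging \eqref{eq:each} over $i$ and using \eqref{eq:I}, we obtain
\[
|F'|\le\lambda\sqrt{T/h}\;I(F)+(e\Gamma+\lambda)\underline F\le\nu I(F),
\]
with $\nu$ as in \eqref{eq:nu}.

We integrate this inequality as in proofs of Gaussian isoperimetry \cite{bakry}. Let $\hat F$ be $F$ clamped to $[\delta,1-\delta]$. Since $(\Phi^{-1})'=1/I$, the function $\Phi^{-1}(\hat F(\theta))$ is $\nu$-Lipschitz on $[0,1]$. Hence, for every $\epsilon\ge0$,
\[
F(1)\le\hat F(1)+\delta\le\Phi\big(\Phi^{-1}(\hat F(0))+\nu\big)+\delta
\le e^\epsilon\big(F(0)+\delta\big)+\delta_\nu(\epsilon)+\delta .
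\]
The event and the ordered pair of adjacent inputs were arbitrary, so the proposition follows.\qed

\section{Proof of Proposition~\ref{prop:lower}}

{\bf Part (a).}
Summing \eqref{eq:update} over the workers gives
\begin{equation}\label{eq:mean}
\bar w_{t+1}=(1-\eta_t\mu)\bar w_t-\frac{\eta_t}m\sum_i(\bar g^i_t+sZ^i_t).
\end{equation}
The transcript determines every $\bar w_t$, and the attacker knows the colluders' terms. It can therefore compute the first coordinate of $\sum_t\sum_{i\in H}(\bar g^i_t+sZ^i_t)$. This statistic is Gaussian with variance $Ths^2$, and its means under the two inputs differ by $T\Delta$.

In the linear instance $w^*=\frac\Delta{2\mu}e_1$. Let $P=\prod_{t<T}(1-\eta_t\mu)$ and $c_t=\eta_t\prod_{t<t'<T}(1-\eta_{t'}\mu)$, so that $\sum_tc_t=(1-P)/\mu$. By \eqref{eq:mean} and the Cauchy--Schwarz inequality,
\[
d_T\ge\E\|\bar w_T-w^*\|^2=P^2A+\frac{ns^2}m\sum_tc_t^2\ge P^2A+(1-P)^2B\ge\frac{AB}{A+B}.
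\]

\noindent{\bf Part (b).}
We show that the attacker can follow every worker through all changes of pseudonym. Put $\alpha'_t=1-\eta_t\mu-\alpha_t$, so that $|\alpha'_t-\alpha_t|\ge\varrho$. The base point is now $b^i_t=\alpha'_tw^i_t+\alpha_tw^{i'}_t$, and the attacker can compute it for each pseudonym.

Project all vectors on the last $n-1$ coordinates, where the clipped gradients vanish. For $1\le t<T$, the attacker assigns each model of time $t+1$ to the nearest base point of round $t$. Given $\F_t$, the probability that $w^i_{t+1}$ is at least as close to $b^x_t$ as to $b^i_t$, for a given $x\ne i$, is at most
\begin{equation}\label{eq:link}
\exp\Big(-\frac{\|b^i_t-b^x_t\|^2}{8\eta_t^2s^2}\Big).
\end{equation}
The matching may depend on the models, so we sum over the at most $m^4$ possible choices of $i$, $x$ and their partners. For a fixed choice, $b^i_t-b^x_t$ is a fixed linear combination of the models. Its squared coefficients sum to $2(\alpha'_t-\alpha_t)^2$ if $i$ and $x$ are partners, and to $2(\alpha_t'^2+\alpha_t^2)$ otherwise. Both sums are at least $\varrho^2$.

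Given $\F_{t-1}$, this combination is Gaussian with independent coordinates of variance at least $\varrho^2\eta_{t-1}^2s^2\ge\varrho^2\eta_t^2s^2$. A real Gaussian variable $\xi$ of variance $v$ satisfies $\E e^{-c\xi^2}\le(1+2cv)^{-1/2}$ for $c>0$. So the expectation of \eqref{eq:link} is at most
\[
(1+\varrho^2/4)^{-(n-1)/2}\le e^{-\varrho^2(n-1)/10}\le\frac1{20Tm^4}.
\]
Under either input, all assignments are therefore correct with probability at least $19/20$.

When they are correct, the attacker recovers the $m$ sequences of noisy gradients, without their names. (In round $0$ all base points are zero.) For each sequence it computes the first coordinate of
\[
\frac1{s\sqrt T}\sum_{t<T}\Big(\bar g^i_t+sZ^i_t+\frac\Delta2e_1\Big),
\]
and it accepts if one of these numbers exceeds $z=\sqrt{2\ln(20m)}$.

Under the first input the true numbers are standard normal, so the attacker accepts with probability at most $me^{-z^2/2}+1/20=1/10$. Under the second input one of them has mean $\Delta\sqrt T/s$. If this mean were at least $z$, the attacker would accept with probability at least $1/2-1/20>e/10+1/10$, contradicting $(1,\frac1{10})$-DP. Thus $s^2\ge T\Delta^2/(2\ln(20m))$. The bound on $d_T$ follows from part (a), because $AB/(A+B)\ge\frac12\min\{A,B\}$.\qed

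\end{document}
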